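\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\LPTML}{\ensuremath{\mathsf{LPTML}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Time--Sample Trade-off for Robust Mahalanobis Metric Learning via Fourier Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mahalanobis metric on $\R^d$ has $\kappa=d(d+1)/2$ parameters. Ihara Centurion, Mohammadi, Sgherzi and Sidiropoulos gave an algorithm that learns one under adversarial label noise, to within $\eps$ of the optimal accuracy. The exponent of $1/\eps$ in its running time is stated as $O(d)$, while the analysis gives $O(d^2)$. We show that the right exponent for statistical algorithms depends on the amount of data. Any such algorithm that makes $q$ queries at sample size $n$ must satisfy $(q+1)\,n^{d+1}\ge (c/(\eps\sqrt d))^{\kappa}$, even on Gaussian data. For every fixed $d$, we give an algorithm that outputs a metric and matches this bound up to a factor $(1/\eps)^{O(d)}$ on such data, in both queries and time. Thus the exponent $O(d)$ is attainable exactly when $n\ge(1/\eps)^{d/2-O(1)}$. We also show that the original algorithm needs $(1/\eps)^{\kappa-O(d)}$ iterations for every $n$. The lower bounds use no complexity assumption. They and the algorithm follow from one Fourier restriction inequality for rank-one matrices.
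\end{abstract}

\section{Introduction}

In Mahalanobis metric learning we are given pairs of points in $\R^d$, each labeled similar or dissimilar, and thresholds $u,\ell>0$. The goal is a linear map $G$ under which similar pairs are at distance at most $u$, and dissimilar pairs are at distance at least $\ell$. Put $A=G^TG$. Represent a similar pair $\{x,x'\}$ by $(v,y)=((x-x')/u,+1)$, and a dissimilar pair by $(v,y)=((x-x')/\ell,-1)$. Each constraint on the positive semidefinite matrix $A$ then reads
\begin{align}
y\,(1-v^TAv)\ge 0. \label{eq:constraint}
\end{align}
Every list of constraints of this form arises from some pairs, by taking $x'=0$. The \emph{accuracy} of $A$ is the fraction of constraints that it satisfies, and $r^*$ is the supremum of the accuracy over all $A\succeq0$.

Ihara Centurion et al.~\cite{source} proposed the algorithm \LPTML, which solves many random subsets of the $n$ constraints exactly and keeps the best solution. Their Theorem 1.1 states that accuracy $r^*-\eps$ is reached in time $d^{O(1)}n(\log n/\eps)^{O(d)}$. The proof substitutes a combinatorial dimension of $O(d^2)$ into their Lemma 2.3, and so it yields the exponent $O(d^2)$. The difference is significant. The matrix $A$ has
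\[
\kappa=d(d+1)/2
\]
free entries, so an exponent of $O(d)$ would be far better than exhaustive search.

\subsection{Our Contribution}

We study which of the two exponents can be achieved. The constraints are drawn independently from a distribution on $\R^d\times\{\pm1\}$, and accuracy is measured under that distribution. Nothing is assumed about the labels. An algorithm \emph{learns to within $\eps$} if its output has accuracy at least $r^*-\eps$ with probability at least $1/2$.

Our main lower bound is for \emph{statistical algorithms}. These access the data by estimating averages, such as gradients, moments, or numbers of violated constraints, to the precision that $n$ samples provide. Definitions are in Section \ref{sec:models}.

\begin{theorem}\label{thm:sq}
There is an absolute constant $c>0$ such that the following holds for all $d\ge1$, $0<\eps\le1/1600$ and $n\ge\eps^{-2}$. Suppose that a statistical algorithm with sample size $n$ makes at most $q$ queries, and learns to within $\eps$ whenever $v$ is a standard Gaussian vector. Then
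\[
(q+1)\,n^{d+1}\ \ge\ \left(\frac{c}{\eps\sqrt{\min\{d,\ln n\}}}\right)^{\kappa}.
\]
This holds even if the algorithm may output any classifier $h:\R^d\to\{\pm1\}$ in place of a metric.
\end{theorem}

If $n\le e^d$, the factor $n^{d+1}\le e^{2\kappa}$ can be absorbed in $c$. For larger $n$ it cannot, and its exponent is optimal. Let $\gamma$ denote the standard Gaussian density on $\R^d$.

\begin{theorem}\label{thm:alg}
For any $d,K\ge1$ there are $C,\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and $n\ge C\eps^{-2}$. There is a deterministic statistical algorithm with sample size $n$ that outputs a matrix $A\succeq0$ of accuracy at least $r^*-\eps$, whenever $v$ has density at most $K\gamma$. Its number of queries and its running time are at most
\[
(1/\eps)^{O(d)}\left(1+\frac{(1/\eps)^{\kappa}}{n^{d+1}}\right),
\]
where the constant in $O(d)$ is absolute. With probability at least $2/3$, a single sample of $Cn\ln(1/\eps)$ constraints answers all of its queries.
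\end{theorem}

The hypothesis covers Gaussian data and every bounded density with bounded support. For fixed $d$ and $n=(1/\eps)^s$ with $s>2$, the two theorems show that the optimal number of queries is
\[
(1/\eps)^{(d+1)\max\{d/2-s,\;0\}\ \pm\ O(d)}.
\]
In particular, the running time $n(1/\eps)^{O(d)}$ is attained on such data once $s\ge d/2-O(1)$, and statistical algorithms do not attain it earlier.

The exponent $d+1$ has a geometric meaning. With $n$ samples we can examine cells of side about $\rho=n^{-1/d}$. On one cell, the second-order part of a quadratic form matters only to precision $\eps/\rho^2$. This shrinks the search by a factor $\rho^{-2\kappa}=n^{d+1}$. Theorem \ref{thm:sq} says that no other use of the samples does essentially better.

Since \LPTML\ reads individual constraints, it is not a statistical algorithm. It is a \emph{subsampling algorithm}, and for these more data does not help.

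\begin{theorem}\label{thm:sub}
There is an absolute constant $c>0$ such that, for all $d\ge1$ and $0<\eps\le1/1600$, any subsampling algorithm that learns to within $\eps$ whenever $v$ is a standard Gaussian vector uses at least
\[
\eps^{2(d+1)}\left(\frac{c}{\eps\sqrt{\min\{d,\ln(1/\eps)\}}}\right)^{\kappa}
\]
rounds, regardless of the number of constraints in its input.
\end{theorem}

This is $\Omega((1/\eps)^{(d+1)(d-4)/2})$ for fixed $d$, and $2^{\Omega(d^2)}$ for a small constant $\eps$. By the Vapnik--Chervonenkis bound, on $O(d^2/\eps^2)$ random constraints the empirical accuracy of every matrix is within $\eps/4$ of its true accuracy, with probability $0.9$. Hence no choice of iteration count gives \LPTML\ both the accuracy and the running time stated in \cite{source}. We make no claim about algorithms outside these two classes.

\subsection{Related Work}

Constraints of type \eqref{eq:constraint} are halfspaces in $\R^\kappa$. For general halfspaces in $\R^k$, Matheny and Phillips \cite{MP} obtain additive error $\eps$ in time $\widetilde O(n+\eps^{-k})$. Munteanu, Omlor and Phillips \cite{MOP} give lower bounds under conjectures on $k$-SUM and affine degeneracy. Those bounds concern arbitrary halfspaces, whereas ours form a family with only $d$ parameters. The recent refutations of the 3SUM hypothesis \cite{AV} and of the Exponential Time Hypothesis (see \cite{MIT}) are a further reason to seek unconditional bounds. Metric learning with random label noise is treated by convex methods in \cite{ALP}.

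Statistical algorithms were introduced by Kearns \cite{Kearns}, and we use the version of Feldman et al.~\cite{FGRVX}. On Gaussian data, polynomial regression learns quadratic thresholds in time $d^{\mathrm{poly}(1/\eps)}$ \cite{KOS,Kane}, but it does not return a metric. Corresponding statistical lower bounds appear in \cite{DKZ,DKPZ}. They require $d$ to be large in terms of $1/\eps$, and they give $2^{d^{\Omega(1)}}$ queries by hiding a low-dimensional subspace. We know of no earlier statistical lower bound for this problem with an exponent superlinear in $d$, and of no earlier tight trade-off.

We borrow several ideas. Periodic labels appear in the statistical lower bounds of \cite{SVWX}, and their correlation with thresholds is used for agnostic hardness in \cite{DKR}. Bounding the number of planted solutions that one query detects by a tail inequality follows \cite{FPV}. Lemma \ref{lem:restriction} is a restriction inequality of a known type; see Oberlin \cite{Oberlin} for the surface of all monomials of degree at most two. Its proof is the classical convolution argument for even exponents (see \cite{Foschi}), with the dependence on the dimension and the exponent made explicit. The search in Lemma \ref{lem:list} follows the pattern of Kushilevitz and Mansour \cite{KM}. Tulsiani and Wolf \cite{TW} find quadratic phases over $\mathbb{F}_2$. Both of these works evaluate the target function at points of their choice, which we cannot do.

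\subsection{Organization}

Section \ref{sec:lower} proves the restriction inequality and derives Theorems \ref{thm:sq} and \ref{thm:sub}. Section \ref{sec:alg} proves Theorem \ref{thm:alg}. Section \ref{sec:concl} lists open questions.

\section{Mahalanobis Metric Learning as a Fourier Restriction Problem}\label{sec:lower}

We first define the two classes of algorithms. We then show that no function correlates with many quadratic phases, and that learning a metric requires finding such a phase.

Symmetric matrices are identified with $\R^\kappa$ through their entries on and above the diagonal. Volumes, cubes, the norm $\|\cdot\|_\infty$ and the floor $\lfloor\cdot\rfloor$ all refer to these coordinates.

\subsection{Statistical and Subsampling Algorithms}\label{sec:models}

\begin{description}
\item[(M1) Statistical algorithm with sample size $n$.] The algorithm, which may be randomized, adaptively submits measurable queries $\psi:\R^d\times\{\pm1\}\to[0,1]$. If $p=\E\,\psi(v,y)$, the answer is an arbitrary number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This is the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}.

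\item[(M2) Subsampling algorithm.] The input is a list of independent constraints. Each round selects a set of positions in the list, independently of the data. As a possibly randomized function of the selected constraints, the round either fails or produces a matrix $A\succeq0$ satisfying all of them. The output is one of the matrices produced, chosen by any rule, which may inspect the entire input.
\end{description}
Each execution of the inner loop of \LPTML\ is one round in the sense of (M2).

\subsection{A Restriction Inequality}

For $\phi:\R^d\to\mathbb{C}$ and a symmetric matrix $B$, write
\[
\|\phi\|^2=\int|\phi(v)|^2\gamma(v)\,dv,
\qquad
\widehat\phi(B)=\int\phi(v)\,e^{\ii v^TBv}\gamma(v)\,dv .
\]
Thus $\widehat\phi$ is the Fourier transform of a measure supported on the matrices $vv^T$. The key fact is that a sum of $d+1$ such matrices already has a bounded density.

\begin{lemma}\label{lem:wishart}
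Let $m\ge d+1$, and let $v_1,\dots,v_m$ be independent standard Gaussian vectors. Then $W=\sum_j v_jv_j^T$ has a density $p_m\le(4/\sqrt m)^\kappa$.
\end{lemma}

\begin{proof}
Let $a=(m-d-1)/2\ge0$. On positive definite matrices the Wishart density \cite[Theorem 3.2.1]{Muirhead} is
\[
p_m(W)=\frac{(\det W)^a\,e^{-\tr W/2}}{2^{md/2}\,\pi^{d(d-1)/4}\prod_{k=1}^d\Gamma(a+(k+1)/2)} .
\]
Maximizing over each eigenvalue bounds the numerator by $(2a/e)^{ad}$, where $0^0=1$. Stirling's inequality gives $\Gamma(x+1/2)\ge(x/e)^x$ for $x\ge1/2$. Hence the $k$-th Gamma factor is at least $(a/e)^a((2a+k)/(2e))^{k/2}$. Moreover $2^{md/2}\ge2^{ad}$ and $2a+k\ge mk/(d+1)$. Using $k\ln((d+1)/k)\le(d+1)/e$, we get
\[
p_m(W)\le\prod_{k=1}^d\left(\frac{2e}{m}\cdot\frac{d+1}{k}\right)^{k/2}
\le\left(\frac{2e}{m}\right)^{\kappa/2}e^{\kappa/e}\le\left(\frac4{\sqrt m}\right)^\kappa. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:restriction}
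(a) For every integer $m\ge d+1$ and every $\phi$ with $\|\phi\|<\infty$,
\[
\int|\widehat\phi(B)|^{2m}\,dB\le(8\pi/\sqrt m)^\kappa\,\|\phi\|^{2m}.
\]
(b) There is a constant $C_d$ such that for every measurable $f:[0,1]^d\to\mathbb{C}$ with $|f|\le1$,
\[
\sum_{M}\left|\int_{[0,1]^d}f(w)\,e^{\ii w^TMw}\,dw\right|^{2(d+1)}\le C_d,
\]
where $M$ ranges over all symmetric integer matrices.
\end{lemma}

\begin{proof}
In the notation of Lemma \ref{lem:wishart}, let $\Pi=\prod_j\phi(v_j)$ and $\Psi(W)=p_m(W)\,\E[\Pi\mid W]$. Then
\begin{align}
\widehat\phi(B)^m=\E\big[\Pi\,e^{\ii\tr(BW)}\big]=\int\Psi(W)\,e^{\ii\tr(BW)}\,dW. \label{eq:power}
\end{align}
By Jensen's inequality,
\[
\int|\Psi|^2\le(\sup p_m)\,\E|\Pi|^2\le(4/\sqrt m)^\kappa\|\phi\|^{2m}.
\]
The right side of \eqref{eq:power} is the Fourier transform of $\Psi$ at the vector with coordinates $B_{jj}$ and $2B_{jk}$, $j<k$. This change of variables has determinant at least $1$. So Plancherel's theorem bounds the integral in (a) by $(2\pi)^\kappa\int|\Psi|^2$, as required.

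For (b), take $m=d+1$, and let $\phi=f/\gamma$ on $[0,1]^d$ and $\phi=0$ elsewhere. Then $\Psi$ is supported in $[0,d+1]^\kappa$, and its $L^2$ norm is bounded in terms of $d$. The same is therefore true of the $L^2$ norm of its periodization modulo $2\pi\Z^\kappa$. By \eqref{eq:power}, the numbers $\widehat\phi(M)^{d+1}$ are, up to normalization, Fourier coefficients of this periodization at distinct frequencies. Bessel's inequality gives (b).
\end{proof}

\subsection{The Hard Distributions}

Fix $0<\eps\le1/1600$, and let $L=1/(160\eps)\ge10$. Let $Z$ be a symmetric matrix whose $\kappa$ coordinates are independent and uniform in $[-c_0/\sqrt d,c_0/\sqrt d]$. For a small absolute constant $c_0>0$, its operator norm is at most $1/2$ with probability at least $1/2$ \cite[Section 4.4]{Vershynin}. Condition on this event, and let $\nu$ be the distribution of
\[
B=(L/\sqrt d)\,(I+Z).
\]
The density of $\nu$ is at most $2(d/(2c_0L))^\kappa=2(80\eps d/c_0)^\kappa$.

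\begin{lemma}\label{lem:tail}
There is an absolute constant $C_1$ such that for all $n\ge e$ and all $\phi$ with $\|\phi\|<\infty$,
\[
\Pr_{B\sim\nu}\Big[|\widehat\phi(B)|>\|\phi\|/\sqrt n\Big]\le\beta(n):=n^{d+1}\Big(C_1\eps\sqrt{\min\{d,\ln n\}}\Big)^\kappa .
\]
\end{lemma}

\begin{proof}
By Markov's inequality and Lemma \ref{lem:restriction}(a), the probability is at most $n^m(C'\eps d/\sqrt m)^\kappa$ for every integer $m\ge d+1$, where $C'$ is absolute. If $\ln n\ge d$, take $m=d+1$. Otherwise take $m=\lceil d(d+1)/\ln n\rceil\ge d+1$. Then $n^m\le e^{2\kappa}n\le e^{3\kappa}$ and $d/\sqrt m\le\sqrt{\ln n}$.
\end{proof}

For $B$ in the support of $\nu$, let $P_B$ be the distribution in which $v$ is standard Gaussian and
\[
\E[y\mid v]=\tfrac12\,\sigma_B\sin(v^TBv).
\]
The sign $\sigma_B\in\{\pm1\}$ is chosen in the next lemma. Let $P_0$ be the distribution in which $v$ is standard Gaussian and $y$ is an independent uniform sign. Note that
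\begin{align}
1/2\le dP_B/dP_0\le3/2. \label{eq:ratio}
\end{align}
Since $v^TAv=1$ has probability zero, a matrix $A$ has the same accuracy as the classifier $h_A(v)=\sgn(1-v^TAv)$.

\begin{lemma}\label{lem:signal}
For a suitable sign $\sigma_B$, the distribution $P_B$ has $r^*\ge1/2+2\eps$. Every classifier $h$ with accuracy at least $1/2+\eps$ under $P_B$ satisfies $|\widehat h(B)|\ge4\eps$.
\end{lemma}

\begin{proof}
Let $X=v^TBv$. The accuracy of $h$ is
\begin{align}
\tfrac12+\tfrac14\,\sigma_B\,\E[h(v)\sin X]. \label{eq:acc}
\end{align}
The expectation is the imaginary part of $\widehat h(B)$, which gives the second assertion.

The eigenvalues $\lambda_j$ of $B$ lie in $[L/(2\sqrt d),3L/(2\sqrt d)]$. Therefore
\[
|\E\,e^{2\ii X}|=\prod_j(1+16\lambda_j^2)^{-1/4}\le(1+4L^2)^{-1/4}\le1/4,
\]
and so $\E|\sin X|\ge\E\sin^2X\ge3/8$. The variance of $X$ is $2\sum_j\lambda_j^2\le9L^2/2$. By Chebyshev's inequality, $X$ lies in an interval of length $12L$ with probability at least $7/8$. This interval contributes at least $1/4$ to $\E|\sin X|$. It meets at most $12L/\pi+2\le5L$ of the intervals $I_k=(k\pi,(k+1)\pi]$, on each of which the sine does not change sign. Since $X>0$ almost surely, some $k\ge0$ satisfies
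\[
\big|\E[\one(X\in I_k)\sin X]\big|\ge1/(20L)=8\eps .
\]
The function $a(t)=\E[\sgn(t-X)\sin X]$ is continuous, and its values at the endpoints of $I_k$ differ by at least $16\eps$. Hence $\sup_{t>0}|a(t)|\ge8\eps$. Let $\sigma_B=1$ if $\sup_{t>0}a(t)\ge8\eps$, and $\sigma_B=-1$ otherwise. By \eqref{eq:acc}, the positive definite matrix $B/t$ has accuracy $1/2+\sigma_Ba(t)/4$. This proves the first assertion.
\end{proof}

\subsection{Algorithmic Consequences}

\paragraph{Statistical algorithms.}
For most $B$, the oracle can answer every query as if the labels were pure noise.

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Consider a query $\psi$, with mean $p_0$ under $P_0$ and mean $p$ under $P_B$. Let $\phi(v)=(\psi(v,1)-\psi(v,-1))/2$. Under $P_0$, the conditional variance of $\psi$ given $v$ is $\phi(v)^2$. So $\|\phi\|^2$ is at most the variance of $\psi$, and by \eqref{eq:ratio},
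\[
\|\phi\|^2\le p_0(1-p_0)\le4p(1-p).
\]
Also $|p-p_0|=\frac12|\E[\phi(v)\sin(v^TBv)]|\le\frac12|\widehat\phi(B)|$. Thus $p_0$ is a legal answer under $P_B$ whenever $|\widehat\phi(B)|\le\|\phi\|/\sqrt n$. Let the oracle for $P_B$ answer $p_0$ when this is legal, and $p$ otherwise.

Fix the random choices of the algorithm, and run it with the answer $p_0$ to every query. This determines at most $q$ queries and an output $h$, none of which depends on $B$. Now draw $B\sim\nu$, and apply Lemma \ref{lem:tail} to the functions $\phi$ of these queries and to $h$. With probability at least $1-(q+1)\beta(n)$, all the answers are legal under $P_B$ and $|\widehat h(B)|\le n^{-1/2}\le\eps$. In that case the algorithm outputs $h$ on $P_B$, and by Lemma \ref{lem:signal} its accuracy is less than $1/2+\eps\le r^*-\eps$.

Averaging over the random choices of the algorithm gives $(q+1)\beta(n)\ge1/2$. The theorem follows with $c=1/(2C_1)$.
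\end{proof}

\paragraph{Subsampling algorithms.}
A small subsample carries little information about $B$, and a large one is rarely feasible. The two effects cancel at every size.

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Consider one round, and condition on the positions that it selects. Let the selected constraints be $(v_j,y_j)$, for $j=1,\dots,s$.

A nonzero polynomial vanishes at a Gaussian vector with probability zero. So, almost surely, any $\kappa$ or fewer of the matrices $v_jv_j^T$ are linearly independent, and no $\kappa+1$ of the hyperplanes $\{A:v_j^TAv_j=1\}$ have a common point. A matrix satisfying all $s$ constraints can then be perturbed to a symmetric matrix that satisfies them strictly. Hence the number of feasible label vectors is at most the number of open cells of an arrangement of $s$ hyperplanes in $\R^\kappa$. This is at most
\[
\sum_{k\le\kappa}\binom sk\le3^\kappa\sum_{k}\binom sk3^{-k}=3^\kappa(4/3)^s .
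\]
Under $P_0$, the round therefore produces a matrix $A$ with probability at most $3^\kappa(2/3)^s$.

Draw $B\sim\nu$ independently. By Lemma \ref{lem:tail}, the probability under $P_0$ that the round produces a matrix with $|\widehat{h_A}(B)|\ge4\eps$ is at most $3^\kappa(2/3)^s\beta(\eps^{-2})$. By \eqref{eq:ratio}, drawing the $s$ constraints from $P_B$ instead multiplies this probability by at most $(3/2)^s$. So by Lemma \ref{lem:signal}, the round produces a matrix of accuracy at least $r^*-\eps$ with probability at most $3^\kappa\beta(\eps^{-2})$, on average over $B$. A union bound over $t$ rounds gives $t\,3^\kappa\beta(\eps^{-2})\ge1/2$, which is the assertion.
\end{proof}

\paragraph{Few corrupted labels.}
Almost half of the labels of $P_B$ are wrong. For the multiplicative guarantee that is also considered in \cite{source}, this is inessential.

\begin{theorem}
Let $0<\eta\le1/2$. The bounds of Theorems \ref{thm:sq} and \ref{thm:sub} also hold for algorithms that, on every distribution with $r^*\ge1-\eta$, output with probability at least $1/2$ a matrix whose error is at most $(1+\eps)(1-r^*)$.
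\end{theorem}

\begin{proof}
Give $P_B$, and likewise $P_0$, weight $2\eta$. Put the remaining weight on the constraint $(0,+1)$, which always holds. All errors are multiplied by $2\eta$, so $1-r^*\le2\eta(1/2-2\eps)\le\eta$. A successful output has error at most $(1+\eps)(1/2-2\eps)\le1/2-\eps$ under $P_B$, so Lemma \ref{lem:signal} applies to it.

In the proof of Theorem \ref{thm:sq} we now have $2\eta\|\phi\|^2\le4p(1-p)$ and $|p-p_0|\le\eta|\widehat\phi(B)|$. Since $\eta\le\sqrt{\eta/2}$, the same condition makes $p_0$ legal. In the proof of Theorem \ref{thm:sub}, we condition also on which selected constraints equal $(0,+1)$, and let $s$ count the others.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}

We now use Lemma \ref{lem:restriction} in the other direction. The labels correlate with few quadratic phases, and we find all of these. Away from them the accuracy varies slowly, so it can be maximized on large cubes at once.

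In this section, hidden constants may depend on $d$ and $K$, except in exponents, where they are absolute. We take $\eps$ small in terms of $d$ and $K$. It suffices to reach accuracy $r^*-O(\eps)$ for $n\ge\eps^{-2}$, and then rescale $\eps$. Let
\[
R=\lceil\ln(1/\eps)\rceil,\qquad N=d^2R^2,\qquad T=2^J\in[R/\eps,\,2R/\eps),
\]
with $J$ an integer. Then $v\in[-R,R)^d$ except with probability $\eps^3$. Define
\[
F(A)=\E[y\,\one(v^TAv\le1)],\qquad\Phi(B)=\E[y\,e^{\ii v^TBv}].
\]
The accuracy of $A$ is $\Pr[y=-1]+F(A)$, so we need to maximize $F$.

We use the following fact \cite[Chapters 13 and 14]{BPR}. Consider a compact set defined by a constant number of polynomial inequalities in a constant number of variables. One can decide whether it is empty, and otherwise maximize a given polynomial over it, in time polynomial in the degrees and the bit lengths.

\paragraph{The search space.}
Let $\cA=\{A\succeq0:\det(I+2A)\le\eps^{-2}\}$. This set is compact and is closed under multiplication by scalars in $[0,1]$. Let $\cQ$ be the set of closed unit cubes with integer corners that meet $\cA$. All matrices in these cubes have $\|A\|_\infty\le\eps^{-2}$.

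\begin{lemma}\label{lem:space}
(a) For all $A\succeq0$ and $t>0$, we have $\Pr[|v^TAv-1|\le t]=O(t)$.

(b) $\sup_{A\in\cA}F(A)\ge\sup_{A\succeq0}F(A)-O(\eps)$.

(c) The set $\cQ$ has $\eps^{-O(d)}$ elements and can be listed in time $\eps^{-O(d)}$.
\end{lemma}

\begin{proof}
(a) Dilating a set by a factor $\lambda\ge1$ multiplies its Gaussian measure by at most $\lambda^d$. So for $t\le1/2$ the probability is at most $K\big((\frac{1+t}{1-t})^{d/2}-1\big)=O(t)$. For larger $t$ the claim is trivial.

(b) We have $|F(A)|\le K\int e^{1-v^TAv}\gamma(v)\,dv=eK\det(I+2A)^{-1/2}$. If $A\succeq0$ is not in $\cA$, some multiple $A'\in\cA$ of $A$ has $\det(I+2A')=\eps^{-2}$. Both $|F(A)|$ and $|F(A')|$ are then at most $eK\eps$.

(c) The eigenvalues $\lambda_j$ of a matrix in a cube of $\cQ$ are within $d$ of those of a matrix in $\cA$. Hence $\prod_j(1+|\lambda_j|)=O(\eps^{-2})$. In terms of eigenvalues, volume has density proportional to $\prod_{j<k}|\lambda_j-\lambda_k|$ \cite[Section 4.1]{AGZ}, which is at most $\prod_j(1+|\lambda_j|)^{d-1}=O(\eps^{-2d})$. Each eigenvalue ranges over an interval of length $O(\eps^{-2})$, so $|\cQ|=O(\eps^{-4d})$. Since $\cA$ is connected, a breadth-first search over touching cubes, started at the origin, lists $\cQ$.
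\end{proof}

\paragraph{Finding the heavy phases.}
Call a matrix $B$ \emph{heavy} if $B/T\in\cA$ and $|\Phi(B)|\ge\eps^2$. We recover the heavy matrices one base-$4$ digit at a time. Small cells of $\R^d$ reveal the leading digits, and larger cells reveal the later ones. The digits whose cells are too small for the sample are guessed.

\begin{lemma}\label{lem:list}
Let $k_0\ge0$ be an integer with $4^{k_0}\le T$ and $2^{dk_0}\le n\eps^7$. With $\eps^{-O(d)}(T/4^{k_0})^\kappa$ queries and time, we can compute a list $\cL$ of $\eps^{-O(d)}$ symmetric integer matrices $M$, each with $\|M\|_\infty\le\eps^{-4}$, that contains $\lfloor B\rfloor$ for every heavy $B$.
\end{lemma}

\begin{proof}
Let $g(v)$ be the density of $v$ multiplied by $\E[y\mid v]$, so that $|g|\le K$. The algorithm has stages $k=k_0,k_0-1,\dots,0$. In stage $k$, let $\rho=2^{-k}$. A \emph{probe} is a pair $(z,\xi)$ with $z\in\rho\Z^d\cap[-R,R)^d$, $\xi\in\Z^d$ and $\|\xi\|_\infty\le\eps^{-5}$. Since $1/\rho\le\sqrt T$, there are $\eps^{-O(d)}$ probes. For a symmetric integer matrix $M$, put
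\[
b(z,\xi,M)=\int_{[0,1)^d}g(z+\rho w)\,e^{\ii(w^TMw+\xi^Tw)}\,dw .
\]

Each stage starts with a set of candidate matrices $M$. It estimates $b(z,\xi,M)$ to within $\eps^3$ for every candidate and every probe. A candidate \emph{survives} if one of its estimates has modulus at least $2\eps^3$. The candidates of the first stage are the integer points of the cubes $(T/4^{k_0})Q$, for $Q\in\cQ$. The candidates of each later stage are the matrices $4M+M'$, where $M$ survived the previous stage and $M'$ is symmetric with entries in $\{0,1,2,3\}$. The list $\cL$ consists of the survivors of stage $0$. Every candidate has entries of absolute value at most $T\eps^{-2}+T\le\eps^{-4}$.

\emph{The estimates are available.} With $w=(v-z)/\rho$, the number $\rho^d\,b(z,\xi,M)$ is the expectation of
\[
y\,\one(w\in[0,1)^d)\,e^{\ii(w^TMw+\xi^Tw)}.
\]
The positive and negative parts of its real and imaginary parts are four queries, each with mean at most $K\rho^d$. Since $n\ge\eps^{-7}\rho^{-d}$, each is answered with error $O(\eps^{7/2}\rho^d)$, which suffices.

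\emph{Few candidates survive.} A survivor has $|b(z,\xi,M)|\ge\eps^3$ for some probe. For a fixed probe, apply Lemma \ref{lem:restriction}(b) to $f(w)=g(z+\rho w)e^{\ii\xi^Tw}/K$. It shows that only $O(\eps^{-6(d+1)})$ integer matrices satisfy this inequality. So every stage has $\eps^{-O(d)}$ survivors. The first stage has at most $|\cQ|(T/4^{k_0}+1)^\kappa$ candidates, and each of the $O(R)$ later stages has $\eps^{-O(d)}$. This gives the bounds on the cost and on $|\cL|$.

\emph{Heavy matrices are not lost.} Let $B$ be heavy. The matrix $\lfloor4^{-k_0}B\rfloor$ is a candidate of the first stage, because the cubes $(T/4^{k_0})Q$ have integer corners. If $\lfloor4^{-k}B\rfloor$ survives stage $k\ge1$, then $\lfloor4^{-(k-1)}B\rfloor$ is a candidate of stage $k-1$. So it remains to show that $M=\lfloor\rho^2B\rfloor$ passes the test of stage $k$.

Split the integral defining $\Phi(B)$ over the $(2R/\rho)^d$ cells $z+\rho[0,1)^d$. The rest of $\R^d$ contributes at most $\eps^3$. Hence some $z$ satisfies
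\begin{align}
\left|\int_{[0,1)^d}g(z+\rho w)\,e^{\ii(\rho^2w^TBw+2\rho z^TBw)}\,dw\right|\ge\frac{\eps^2}{2(2R)^d}. \label{eq:cell}
\end{align}
Write $\rho^2B=M+Y$ and $2\rho Bz=\xi_0+\zeta$, where $\xi_0\in\Z^d$ and all entries of $Y$ and $\zeta$ lie in $[0,1)$. Then $\|\xi_0\|_\infty=O(R\eps^{-4})$. Multiply $e^{\ii(w^TYw+\zeta^Tw)}$ by a fixed smooth function that equals $1$ on $[0,1]^d$ and has compact support in $(-\pi,\pi)^d$. The derivatives of the product of order at most $d+1$ are $O(1)$. Its Fourier series therefore gives, on $[0,1]^d$,
\[
e^{\ii(w^TYw+\zeta^Tw)}=\sum_{\theta\in\Z^d}a_\theta e^{\ii\theta^Tw},
\qquad|a_\theta|=O\big((1+\|\theta\|_\infty)^{-d-1}\big).
\]
So the integral in \eqref{eq:cell} equals $\sum_\theta a_\theta\,b(z,\xi_0+\theta,M)$. We have $\sum_\theta|a_\theta|=O(1)$, and the terms with $\|\theta\|_\infty>\eps^{-4}$ contribute $O(\eps^4)$. Every other term corresponds to a probe. Thus some probe has $|b(z,\xi,M)|=\Omega(\eps^2/R^d)$. This exceeds $3\eps^3$, so $M$ survives.
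\end{proof}

\paragraph{From phases to a metric.}
We use the list to approximate $F$ on $\cA$ by a piecewise polynomial function with few pieces.

\begin{lemma}\label{lem:metric}
Let $n\ge\eps^{-7}$. Given the list $\cL$ of Lemma \ref{lem:list}, with $\eps^{-O(d)}$ queries and time we can find $A\in\cA$ with $F(A)\ge\sup_{\cA}F-O(\eps)$.
\end{lemma}

\begin{proof}
Let
\[
H(t)=\frac12+\frac1\pi\int_0^1\frac{\sin\omega t}{\omega}\,d\omega,
\qquad F_j(A)=\E\big[y\,H\big(2^j(1-v^TAv)\big)\big].
\]
We have $|H|\le2$, all derivatives of $H$ are bounded by $1$, and $|H(t)-\one(t\ge0)|=O(1/(1+|t|))$. By Lemma \ref{lem:space}(a), every $A\succeq0$ satisfies
\begin{align}
|F(A)-F_J(A)|=O((\ln T)/T)=O(\eps). \label{eq:trunc}
\end{align}
For $0\le j\le J$ we also have
\begin{align}
|F_J(A)-F_j(A)|=\frac1\pi\left|\int_{2^j}^T\E\big[y\sin(\omega(1-v^TAv))\big]\frac{d\omega}\omega\right|
\le\int_{2^j}^T|\Phi(\omega A)|\,\frac{d\omega}{\omega}. \label{eq:band}
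\end{align}

\emph{Subdivision.} The cubes of $\cQ$ have level $0$, and a cube of level $j$ has side $2^{-j}$. We split a cube $Q$ of level $j<J$ into $2^\kappa$ cubes of level $j+1$ if the unit cube $2^jQ$ is within $\ell_\infty$-distance $1$ of the segment $[0,M]$ for some $M\in\cL$. Each segment is this close to $O(\eps^{-4})$ integer unit cubes. So the process creates $\eps^{-O(d)}$ cubes in total, and it takes time $\eps^{-O(d)}$.

Let $Q$ be an unsplit cube of level $j$, and let $A\in Q\cap\cA$. Suppose that $j<J$ and that $|\Phi(\omega A)|\ge\eps^2$ for some $\omega\in[2^j,T]$. Then $\omega A$ is heavy, so $M=\lfloor\omega A\rfloor$ is in $\cL$. But $\|2^jA-(2^j/\omega)M\|_\infty\le1$, so $Q$ would have been split. Hence the right side of \eqref{eq:band} is at most $\eps^2\ln T$, which holds trivially when $j=J$. With \eqref{eq:trunc}, this gives
\begin{align}
|F(A)-F_j(A)|=O(\eps)\qquad\text{for all }A\in Q\cap\cA. \label{eq:leaf}
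\end{align}

\emph{Polynomial approximation.} Cut each unsplit cube into $N^\kappa$ equal cubes, which we call pieces. On a piece of a cube of level $j$, write $A=A_0+2^{-j}Y/N$, with $Y\in[0,1]^\kappa$. For $v\in[-R,R)^d$, the absolute values of the coefficients of the linear form $Y\mapsto v^TYv/N$ sum to at most $1$. In the expression
\[
H\big(2^j(1-v^TA_0v)-v^TYv/N\big),
\]
replace $H$ by its Taylor polynomial of degree $R$ at $2^j(1-v^TA_0v)$. The error is at most $1/(R+1)!\le\eps$. The result is a polynomial in $Y$ with at most $(R+1)^\kappa$ coefficients, each a function of $v$ bounded by $2$ in absolute value.

Multiply each coefficient by $y\,\one(v\in[-R,R)^d)$. One query estimates the expectation of the product with error $O(\eps^3)$, and we round the estimate to $O(R)$ bits. By \eqref{eq:leaf}, the polynomial with the estimated coefficients is within $O(\eps)$ of $F$ on the intersection of the piece with $\cA$. If this intersection is nonempty, we maximize the polynomial over it, in time polynomial in $R$. The pieces cover $\cA$, so the maximizer with the largest value over all pieces is the required matrix.
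\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Suppose first that $n\ge\eps^{-7}$, and let $k_0$ be the largest integer allowed in Lemma \ref{lem:list}. Then either $T/4^{k_0}<4$, or $2^{k_0+1}>(n\eps^7)^{1/d}$. Since $2\kappa/d=d+1$, in both cases
\[
(T/4^{k_0})^\kappa=O\big(1+T^\kappa(n\eps^7)^{-(d+1)}\big)\le\eps^{-O(d)}\big(1+\eps^{-\kappa}/n^{d+1}\big).
\]
Lemmas \ref{lem:list}, \ref{lem:metric} and \ref{lem:space}(b) give the claimed accuracy and cost.

If $\eps^{-2}\le n<\eps^{-7}$, we use exhaustive search. Cut the cubes of $\cQ$ into cubes of side $1/\lceil N/\eps\rceil$. In each of these that meets $\cA$, query the accuracy of one matrix of $\cA$, and return the best matrix found. Within one cube, $v^TAv$ varies by at most $\eps$ for every $v\in[-R,R)^d$. So by Lemma \ref{lem:space}(a) and (b), the output has accuracy $r^*-O(\eps)$. The cost is $\eps^{-\kappa-O(d)}$, which is within the claimed bound because $n^{d+1}\le\eps^{-7(d+1)}$.

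Finally, every query that the algorithm can make belongs to a family of $\eps^{-O(d^2)}$ functions that does not depend on the data. By Bernstein's inequality and a union bound, with probability at least $2/3$ the averages over $O(n\ln(1/\eps))$ independent constraints are legal answers to all of them.
\end{proof}

\section{Conclusions}\label{sec:concl}

On Gaussian data, the cost of robust Mahalanobis metric learning by statistical algorithms is $1+(1/\eps)^{d(d+1)/2}/n^{d+1}$, up to a factor $(1/\eps)^{O(d)}$. At the smallest useful sample size, exhaustive search is essentially optimal. With $(1/\eps)^{d/2}$ samples the exponent $O(d)$ stated in \cite{source} is attainable, although not by solving random subproblems.

Two questions remain open. The first is to determine the $O(d)$ term in the exponent, which matters in small dimensions. The second concerns arbitrary distributions of $v$. Our lower bounds apply to that setting, but our algorithm uses a bound on the density. We do not know whether some distribution forces a worse trade-off between queries and samples than the Gaussian does.

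\end{document}
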